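# Causal Effect Estimation through a Curved Embedding and the Minimal Distance Problem for Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Shen and Pan (2025) estimate the total effect of a continuous treatment when the outcome has a $\beta$-Hölder conditional density that depends on treatment and covariates through a pre-trained $d$-dimensional embedding. Their rate is $n^{-\beta/(1+d+2\beta)}$ up to logarithms. We study how far this exponent can be improved when $\beta\le1$, the embedding is known, the doses are interior, and the treatment density is bounded below but otherwise unknown. The answer depends on how the embedding bends as the treatment varies. If the treatment enters two coordinates with Hölder smoothness $\gamma\in[1,2]$, the worst-case minimax risk is
$$n^{-\beta/\max\{2\beta+1,\,D\}+o(1)},\qquad D=d+\frac12+\frac1{2\gamma}.$$
For $d=2$, the effective dimension $D$ is $11/4$ under bounded second derivatives, and it falls to $5/2$ for embeddings affine in the treatment. Each lower bound holds for one explicit embedding and one known covariate distribution.

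The proof determines the exponent in the minimal distance problem for plane curves of this smoothness. In particular, among $N$ marked graphs of bounded slope and curvature in the unit square, some marked point lies within $N^{-4/7+o(1)}$ of another graph, and $4/7$ is sharp. For affine embeddings in which the treatment enters three or more coordinates, finding the statistical exponent is equivalent to the open minimal distance problem for lines.

**Keywords:** causal effect estimation, continuous treatment, minimax lower bounds, shared embeddings, incidence geometry

## 1. Introduction

Adjusting for many confounders is easier when a low-dimensional summary of them is available. Chen, Shen and Pan (2025) obtain such a summary by transfer learning. Their method, ACEE, learns an embedding $h$ on a source sample, fits a conditional diffusion model on the target sample, and simulates outcomes at two doses. Building on Fu et al. (2024), they give an error bound with leading term $n^{-\beta/(1+d+2\beta)}$, up to logarithms.

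A distinctive feature of their model is that the treatment is an argument of the embedding. A unit with covariates $w$ therefore traces a path $a\mapsto h(a,w)$. The causal effect concerns marked points on these paths, while the data fall at random positions along them. A marked point is hard to learn about when the paths of other units avoid it. The difficulty of the problem thus depends on how many paths can avoid one another's marked points.

Earlier statistical work does not meet this question. Kennedy et al. (2017), Bonvini and Kennedy (2022) and Kim and Wang (2026) impose regularity on the regression as a function of the treatment and the covariates themselves. Hou and Li (2026) show that a rough design can slow the estimation of conditional effects. Results on nearest neighbors under covariate shift (Kpotufe and Martinet, 2021; Viel, 2026) assume a quantitative relation between two distributions. Here that relation has to be derived from the geometry of the paths.

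For straight paths, the geometric question is the minimal distance problem, which arose from Heilbronn's triangle problem. Its planar exponent is known from the upper bound of Cohen, Pohoata and Zakharov (2024) and the construction of Pohoata (2026), who built on Hunter et al. (2026). We are not aware of an earlier determination of the exponent for curves.

This paper makes three contributions.

- **Geometry.** The largest number of marked graphs of smoothness $\gamma\in[1,2]$ that stay $\delta$ away from one another's marked points is $\delta^{-3/2-1/(2\gamma)+o(1)}$ (Theorem 2). The upper bound is a localization of the theorem for lines. The main point is that this localization loses nothing in the exponent. A single small bend lets a curve pass through an entire array of extremal line configurations.
- **Methodology.** For $\beta\le1$, under overlap and with an embedding that is Lipschitz in the treatment, a matching estimator improves the ACEE exponent. It adapts to the regularity of the paths and tolerates a uniformly small error in the embedding (Theorem 3).
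- **Statistical limits.** With a known embedding, this estimator has the optimal exponent when the treatment enters two coordinates with smoothness $\gamma\in[1,2]$ (Theorem 4). It also has the optimal exponent, in the sense of an upper limit, for affine embeddings in which the treatment enters two or more coordinates (Theorem 5).

Section 2 gives the model and the estimator. Section 3 treats the geometric problem, Section 4 states the risk bounds, and Section 5 gives examples. Section 6 lists what remains open. All proofs are in the appendices.

## 2. Causal Effect Estimation through an Embedding

### 2.1 Model

We observe $n$ independent copies of $(W,A,Y)$, where $W$ takes values in a Euclidean set, $A\in[0,1]$ and $Y\in\mathbb R$. In the notation of Chen, Shen and Pan, $A=X_k$, $Y=X_j$, $W=(\boldsymbol X_{k^-},\boldsymbol S)$ and $d=d_h$. We treat their proxy $\boldsymbol S$ as observed. Our lower bounds involve no hidden confounder, so they apply with $\boldsymbol S$ constant.

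Throughout, $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm. Fix $\beta\in(0,1]$, $\eta\in(0,1)$, $C_0>0$ and $0<c_f<f_0<B$, where $1/f_0=\int e^{-C_0y^2}dy$. Let $h(a,w)\in[0,1]^d$ be measurable.

**Assumption 1 (Conditional Density).** Given $(A,W)$, the outcome has density $e^{-C_0y^2}f(y,h(A,W))$. Here $c_f\le f\le B$, the function $f$ is $\beta$-Hölder on $\mathbb R\times[0,1]^d$ with constant $B$, and $e^{-C_0y^2}f(y,z)$ integrates to one in $y$ for each $z$.

**Assumption 2 (Overlap).** Given $W=w$, the treatment has a density $\pi(a\mid w)\ge\eta$ on $[0,1]$.

**Assumption 3 (Treatment Paths).** Only the first $q$ coordinates of $h(a,w)$ depend on $a$, and $\|h(a,w)-h(a',w)\|\le|a-a'|$. In addition:

- for $\gamma=1$, nothing more is required;
- for $\gamma\in(1,2]$, the paths are differentiable and $\|\partial_ah(a,w)-\partial_ah(a',w)\|\le|a-a'|^{\gamma-1}$;
- for $\gamma=\mathrm{aff}$, the paths are affine in $a$. In formulas we then set $1/\gamma=0$.

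Assumption 1 is the density condition of Chen, Shen and Pan. Assumptions 2 and 3 are additional. Their theorem states no overlap condition, but its proof treats a distribution-shift coefficient as a constant.

Let $\mathcal H(q,\gamma)$ be the class of embeddings in Assumption 3. Let $\mathcal P(h)$ be the set of laws satisfying Assumptions 1 and 2, with the law of $W$ arbitrary. The regression function
$$m(z)=\int ye^{-C_0y^2}f(y,z)\,dy$$
is uniformly bounded and $\beta$-Hölder, and the conditional variance of $Y$ is uniformly bounded. For fixed distinct doses $x_0,x_1\in(0,1)$, the total effect is
$$\tau=\theta(x_1)-\theta(x_0),\qquad\theta(x)=\mathbb E\,m(h(x,W)).$$
Define
$$R_n(h)=\inf_{\widehat\tau}\sup_{P\in\mathcal P(h)}\mathbb E_P|\widehat\tau-\tau|,\qquad R_n(q,\gamma)=\sup_{h\in\mathcal H(q,\gamma)}R_n(h).$$
We write $R_n(h,\mu)$ for the minimax risk when $W$ is known to have law $\mu$. Estimators may use $h$, so the lower bounds allow unlimited source data and unlimited synthetic samples.

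Constants $c$ and $C$ may depend on the fixed parameters and on any displayed $\varepsilon$. They do not depend on $n$, and in upper bounds they do not depend on $h$ or $P$.

### 2.2 A Matching Estimator

Let $\widehat h$ be a fixed map into $[0,1]^d$ with $\sup\|\widehat h-h\|\le\epsilon_h\le1/4$, where $\epsilon_h$ is known. For example, $\widehat h$ may come from an independent source sample. If $h$ is known, take $\epsilon_h=0$. Let $r$ be the smallest number of the form $2^{-l}$, $l\ge0$, with
$$r\ge\max\{n^{-1/(2\beta+1)},\,4\epsilon_h\}.$$

Split the sample into halves $I_1$ and $I_2$, and put $\widehat Z_i=\widehat h(A_i,W_i)$ for $i\in I_1$. For a dyadic cube $Q\subset[0,1]^d$ of side $s$, let $Q^*=\{z:\operatorname{dist}(z,Q)\le s\}$.

Given $z$, let $Q(z)$ be the smallest dyadic cube of side at least $r$ that contains $z$ and whose enlargement contains some $\widehat Z_i$. The unit cube always qualifies. Let $\widehat m(z)$ be the average of the $Y_i$, $i\in I_1$, with $\widehat Z_i\in Q(z)^*$. Set
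$$\widehat\theta(x)=\frac1{|I_2|}\sum_{j\in I_2}\widehat m\big(\widehat h(x,W_j)\big),\qquad\widehat\tau=\widehat\theta(x_1)-\widehat\theta(x_0).\tag{1}$$
The estimator uses neither $q$, $\gamma$ nor an estimate of $\pi$.

## 3. Separated Points and Curves

Let $N_q(\delta)$ be the largest number of pairs $p_i\in\ell_i$, with $p_i\in[0,1]^q$ and $\ell_i$ a line, such that $\operatorname{dist}(p_i,\ell_l)\ge\delta$ for all $i\ne l$. Put
$$\kappa_q=\limsup_{\delta\to0}\frac{\log N_q(\delta)}{\log(1/\delta)}.$$
Parallel lines and a packing bound give $q-1\le\kappa_q\le q$, and $\kappa_1=0$.

Cohen, Pohoata and Zakharov (2024, Theorem 1.1) proved that for every $\varepsilon>0$,
$$N_2(\delta)\le C_\varepsilon\,\delta^{-3/2-\varepsilon}\qquad(0<\delta\le1).\tag{2}$$
Pohoata (2026, Theorem 1.1) proved that $N_2(\delta)\ge\delta^{-3/2+o(1)}$. Hence $\kappa_2=3/2$. Maldague, Wang and Zakharov (2025, Theorem 1.3) proved that $\kappa_3<3$, and they leave open whether $\kappa_4<4$.

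**Definition 1 (Separated Graphs).** For $\gamma\in[1,2]$, consider $1$-Lipschitz functions $g_i:[0,1]\to[0,1]$, each with a marked point $p_i$ on its graph. If $\gamma>1$, require also that $g_i$ be differentiable with $|g_i'(u)-g_i'(u')|\le|u-u'|^{\gamma-1}$. Let $\mathcal N_\gamma(\delta)$ be the largest size of such a family in which each $p_i$ has distance at least $\delta$ from every other graph.

**Theorem 2 (Minimal distance problem for curves).** For each $\gamma\in[1,2]$,
$$\mathcal N_\gamma(\delta)=\delta^{-\frac32-\frac1{2\gamma}+o(1)}\qquad(\delta\to0).$$
In particular, for $\gamma=2$ the largest possible separation of $N$ marked graphs is $N^{-4/7+o(1)}$.

In a square of side $T=\delta^{1/\gamma}$, the curves are lines to accuracy $\delta$, so the square holds at most about $(T/\delta)^{3/2}$ marked points. To attain the resulting bound, almost the maximal number must be placed in about $T^{-2}$ squares at once. Each curve must then miss the marked points in all the other squares that it crosses.

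We fill the squares with translates of Pohoata's configuration by suitable algebraic integers. The straight lines may now hit marked points in other squares, but every such hit is exact, and every miss is by at least $\delta$. Shifting a line sideways by a fixed fraction of $\delta$, over a distance $T$, removes all its hits at once. This is just the amount of bending that smoothness $\gamma$ allows.

## 4. Theoretical Properties

Define the effective dimension
$$D(q,\gamma)=d+1-\Big(1-\frac1\gamma\Big)(q-\kappa_q).$$

**Theorem 3 (Estimation error).** Let $\beta\in(0,1]$, $1\le q\le d$ and $\gamma\in[1,2]\cup\{\mathrm{aff}\}$. Under Assumptions 1–3, for every $\varepsilon>0$ and $n\ge2$, the estimator (1) satisfies
$$\mathbb E|\widehat\tau-\tau|\le C\Big(n^{-\frac\beta{2\beta+1}}+n^{-\frac\beta{D(q,\gamma)+\varepsilon}}+\epsilon_h^\beta\Big).$$

The terms have different origins.

1. The first is the cost of one-dimensional regression at a fixed dose.
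2. The second is the bias from counterfactual points that have no nearby observation.
3. The third is the cost of an inexact embedding.

Since $D(q,\gamma)\le d+1$, both exponents of $n$ are better than $\beta/(1+d+2\beta)$ when $\varepsilon$ is small.

To state the lower bound, let $\varphi(s)=s^2/(1+s^2)$. For $\gamma\in[1,2]$ define
$$G_w(t)=w\,\varphi(t/w^{1/\gamma})\quad(0<w\le1),\qquad G_0=0.$$
With $t=a-x_1$ and $w\in[-1,1]^3\times[0,1]^{d-1}$, put
$$h_\gamma(a,w)=\Big(\frac12+\frac{w_1+t}8,\ \ \frac12+\frac{w_2+w_3t+G_{w_4}(t)}8,\ \ w_5,\dots,w_{d+2}\Big).\tag{3}$$
For $\gamma=\mathrm{aff}$, omit the term $G_{w_4}$.

**Theorem 4 (Sharp exponent for two active coordinates).** Let $d\ge2$, $\beta\in(0,1]$ and $\gamma\in[1,2]\cup\{\mathrm{aff}\}$. Then $h_\gamma\in\mathcal H(2,\gamma)$. There is a covariate law $\mu_\gamma$, not depending on $n$, such that both $R_n(2,\gamma)$ and $R_n(h_\gamma,\mu_\gamma)$ equal
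$$n^{-\beta/\max\{2\beta+1,\,D\}+o(1)},\qquad D=d+\frac12+\frac1{2\gamma}.$$

The classes increase with $q$, and $D(q,1)=d+1$. Theorems 3 and 4 therefore also settle the Lipschitz case $\gamma=1$ for every $2\le q\le d$.

**Theorem 5 (Affine embeddings).** Let $2\le q\le d$ and $\beta\in(0,1]$. Then
$$\limsup_{n\to\infty}\frac{\log R_n(q,\mathrm{aff})}{\log n}=-\frac{\beta}{\max\{2\beta+1,\ d+1-q+\kappa_q\}}.$$

For $q\ge3$ the second entry attains the maximum, so the statistical exponent and $\kappa_q$ determine each other. In particular, affine embeddings then have a better exponent than Lipschitz embeddings if and only if $\kappa_q<q$. This holds for $q=3$ and is an open question for $q\ge4$.

## 5. Examples

**Example 1 (One interaction).** Let $d=2$. Up to rescaling and centering, the affine version of (3) is the model
$$\mathbb E[Y\mid A,W]=m(W_1+A,\ W_2+AW_3).$$
Its minimax risk is $n^{-2\beta/5+o(1)}$ for $\beta\le3/4$. For an embedding $(a,h_2(w))$, which keeps the treatment apart from the covariates, Theorem 3 applies with $q=1$ and $D=2$. The interaction therefore costs at least half a dimension when $\beta\le1/2$.

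The table compares the three main path classes for $d=q=2$. Factors $n^{o(1)}$ are omitted.

| Treatment paths | $D$ | Rate is $n^{-\beta/D}$ for | Rate at $\beta=1/2$ |
|---|---|---|---|
| Affine | $5/2$ | $\beta\le3/4$ | $n^{-1/5}$ |
| Lipschitz derivative | $11/4$ | $\beta\le7/8$ | $n^{-2/11}$ |
| Lipschitz | $3$ | $\beta\le1$ | $n^{-1/6}$ |

At $\beta=1/2$, the ACEE bound is $n^{-1/8}$.

**Example 2 (Known assignment).** Suppose $\pi$ is known, and take $r=n^{-1/(2\beta+1)}$. For large $n$, the estimator
$$\frac1n\sum_{i=1}^n\frac{Y_i\mathbf 1\{|A_i-x|\le r\}}{2r\,\pi(A_i\mid W_i)}$$
of $\theta(x)$ has bias $O(r^\beta)$ and variance $O(1/(nr))$. Its risk is $O(n^{-\beta/(2\beta+1)})$ for every embedding in Assumption 3. The geometric term is thus the price of not knowing how treatment was assigned. Theorem 4 shows that knowing the covariate law does not remove it.

## 6. Discussion

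The results determine exponents and leave factors $n^{o(1)}$ unspecified. The upper bound requires $\beta\le1$ and interior doses. For $q=2$ and paths smoother than $\gamma=2$, comparison with the affine class and the class $\gamma=2$ only places the effective dimension between $d+1/2$ and $d+3/4$. For $q\ge3$ and $\gamma>1$, its numerical value remains open.

The hard instances use discrete covariates and treatment densities that change rapidly near $x_1$. The ACEE model excludes neither, but further restrictions could permit faster rates. Finally, we measure the error of the embedding uniformly. We do not address the source excess risk or the estimation of the proxy in the ACEE analysis.

## Appendix A. Technical Proofs

The proofs use Lemmas 6–9, which are proved independently in Appendix B.

### Proof of Theorem 2

*Upper bound.* For $\gamma=1$, the marked points are $\delta$-separated, so there are at most $C\delta^{-2}$ of them.

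For $\gamma>1$, cover the unit square by $O(T^{-2})$ squares of side $T=(\delta/2)^{1/\gamma}$. Let $p_i$ and $p_l$ be distinct marked points in one square, and let $\ell_l$ be the tangent to the graph of $g_l$ at $p_l$. At the abscissa of $p_i$, this tangent differs from $g_l$ by at most $T^\gamma=\delta/2$. So the vertical distance from $p_i$ to $\ell_l$ is at least $\delta/2$. The slope is at most one in absolute value, hence $\operatorname{dist}(p_i,\ell_l)\ge\delta/4$.

Rescaling the square and applying (2) gives
$$\mathcal N_\gamma(\delta)\le CT^{-2}N_2\big(\delta/(4T)\big)\le C\delta^{-\frac32-\frac1{2\gamma}-\varepsilon}.$$

*Lower bound.* Put $\Delta=64\delta\le1$. Lemma 6 gives a $(\Delta,2\Delta^{1/\gamma})$-family of size at least $c\Delta^{-3/2-1/(2\gamma)+\varepsilon}$. Define
$$g_i(u)=\frac12+\frac18\big\{v_i+b_i(u-u_i)+G_{\Delta/2}(u-u_i)\big\},$$
and mark the point with abscissa $u_i$. By Lemma 7(a), these functions satisfy the conditions of Definition 1. By Lemma 7(b) with $\lambda=1$, their separation is at least $\Delta/64=\delta$. ∎

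### Proof of Theorem 3

Fix $x\in\{x_0,x_1\}$ and put $D'=D(q,\gamma)+\varepsilon$. Write
$$Z_i=h(A_i,W_i),\qquad V_j=h(x,W_j),\qquad\widehat V_j=\widehat h(x,W_j).$$
Let $s_j$ be the side of $Q(\widehat V_j)$. We split $\widehat\theta(x)-\theta(x)$ into a sampling error, a matching bias and an outcome noise term.

*Sampling error.* The average of $m(V_j)$ over $I_2$ differs from $\theta(x)$ by $O(n^{-1/2})$ in mean absolute value.

*Matching bias.* Every observation used in $\widehat m(\widehat V_j)$ satisfies $\|Z_i-V_j\|\le2s_j+2\epsilon_h\le3s_j$. The bias for unit $j$ is therefore at most $Cs_j^\beta$.

If $s_j=s>r$, then no $\widehat Z_i$ lies within $s/2$ of $\widehat V_j$. Since $s\ge8\epsilon_h$, no $Z_i$ with $i\in I_1$ lies within $s/4$ of $V_j$. Lemma 8 and $D'>\beta$ give
$$\mathbb E s_j^\beta\le r^\beta+C\sum_{s\text{ dyadic}}s^\beta\min\{1,s^{-D'}/n\}\le r^\beta+Cn^{-\beta/D'}.$$

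*Outcome noise.* Fix a dyadic scale $s\ge r$. For a cube $Q$ of side $s$, let $n_Q$ be the number of $\widehat Z_i$ in $Q^*$, and let $\widehat\nu_Q$ be the fraction of the $\widehat V_j$ in $Q$. Put
$$p_Q=P\big(\widehat h(A,W)\in Q^*\big),\qquad\nu_Q=P\big(\widehat h(x,W)\in Q\big).$$
If $\widehat h(x,W)\in Q$ and $|A-x|\le s/2$, then $\widehat h(A,W)\in Q^*$, because $s/2+2\epsilon_h\le s$. Overlap therefore gives $p_Q\ge\eta s\nu_Q/2$.

Consider the noise contributed by the units with $s_j=s$. It is a linear combination of the residuals $Y_i-m(Z_i)$, with weights determined by the treatments and covariates. Each point lies in at most $4^d$ enlarged cubes of this scale. The conditional variance is therefore at most
$$C\sum_{Q:\,n_Q>0}\frac{\widehat\nu_Q^2}{n_Q}.$$
The variables $\widehat\nu_Q$ and $n_Q$ are independent, and
$$\mathbb E\widehat\nu_Q^2\le\nu_Q^2+\frac{\nu_Q}{|I_2|},\qquad\mathbb E\frac{\mathbf 1\{n_Q>0\}}{n_Q}\le\min\Big\{1,\frac2{|I_1|p_Q}\Big\}.$$
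The variance at scale $s$ is thus at most $C/(ns)$. Summing standard deviations over dyadic $s\ge r$ gives $C(nr)^{-1/2}$.

The total error is at most $C\{r^\beta+(nr)^{-1/2}+n^{-\beta/D'}\}$. The choice of $r$ completes the proof. ∎

### Proof of Theorems 4 and 5

The upper bounds follow from Theorem 3 with $\epsilon_h=0$, using $\kappa_2=3/2$ for Theorem 4. For the lower bounds we verify the hypotheses of Lemma 9.

To obtain one covariate law that works for all sample sizes, we place configurations of different scales in disjoint strips. For $j\ge0$ put
$$\Delta_j=2^{-j},\qquad a_j=\frac1{j+2},\qquad\lambda_j=\frac{a_j^2}{20},\qquad S_j=[a_j-3\lambda_j,\ a_j+3\lambda_j].$$
Since $a_j-a_{j+1}\ge\frac23a_j^2$, the interval $S_j$ has distance at least $\lambda_j$ from every other $S_l$.

*Curved paths.* Let $\gamma\in[1,2]$. Lemma 7(a) shows that $h_\gamma\in\mathcal H(2,\gamma)$. For each $j$, take a largest $(\Delta_j,2\Delta_j^{1/\gamma})$-family $(u_i,v_i,b_i)$. Let $\mathcal W_j$ consist of the vectors
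$$w=\big(u_i,\ a_j+\lambda_jv_i,\ \lambda_jb_i,\ \lambda_j\Delta_j/2,\ w'\big),\qquad w'\in\big(\Delta_j\mathbb Z\cap[0,1]\big)^{d-2}.$$
For $j=0$, retain only one of them.

For $w\in\mathcal W_j$ and $|t|\le1$, the quantity $w_2+w_3t+G_{w_4}(t)$ lies in $S_j$. Paths from different levels are therefore separated by the strips. Paths from the same level are separated by the grid if their values of $w'$ differ, and by Lemma 7(b) otherwise. Thus condition (6) of Lemma 9 holds with $\delta_j=\lambda_j\Delta_j/64=2^{-j+o(j)}$.

Lemma 6 holds for every $\varepsilon>0$, so
$$|\mathcal W_j|\ge2^{\kappa j-o(j)},\qquad\kappa=d-\frac12+\frac1{2\gamma}=D-1.$$
Let $\mu_\gamma$ be the law in Lemma 9. Apply part (b) with $j=\lceil(\log_2n)/(D-\varepsilon)\rceil$, and let $\varepsilon$ decrease to zero. This gives $R_n(h_\gamma,\mu_\gamma)\ge n^{-\beta/D-o(1)}$. Part (a) supplies the other term. Finally, $R_n(h_\gamma,\mu_\gamma)\le R_n(2,\gamma)$.

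*Affine paths.* Let $2\le q\le d$. For $w=(u,b,w')\in[-1,1]^q\times[-1,1]^{q-1}\times[0,1]^{d-q}$, define
$$h(a,w)=\Big(\tfrac12\mathbf 1+\tfrac18\{u+(a-x_1)(1,b)\},\ w'\Big).$$
For $q=2$ this is the affine version of (3), without its unused coordinate $w_4$.

Take $N_q(\Delta_j)$ separated point–line pairs. For at least a fraction $1/q$ of the lines, the same coordinate of the direction is largest in absolute value. Keep these lines and permute the coordinates. Their directions can then be written as $(1,b_i)$ with $\|b_i\|\le1$.

Apply the map $z_2\mapsto a_j+\lambda_jz_2$ to the second coordinate of the configuration. For $|t|\le1$, the resulting paths have second coordinate in $S_j$, and their separation is at least $\lambda_j\Delta_j$. Let $w'$ range over the $\Delta_j$-grid as before, and retain one element when $j=0$. Condition (6) holds with the same $\delta_j$, and for $j\ge1$,
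$$|\mathcal W_j|\ge q^{-1}\,2^{j(d-q)}N_q(2^{-j}).$$

Since $N_q$ is monotone, the upper limit defining $\kappa_q$ is attained along a sequence of dyadic scales. Lemma 9 applies along that sequence, with $\kappa=d-q+\kappa_q$ and $n=\lfloor2^{j(\kappa+1-\varepsilon)}\rfloor$. This proves Theorem 5.

For $q=2$, Lemma 6 with $T=2$ gives $N_2(2^{-j})\ge2^{3j/2-o(j)}$ along all $j$. The lower bound then holds for all large $n$, which proves the affine case of Theorem 4. ∎

## Appendix B. Technical Lemmas

Let $0<\Delta\le T\le2$. Call a family of triples $(u_i,v_i,b_i)\in[0,1]^2\times[-1,1]$ a **$(\Delta,T)$-family** if, for all $i\ne l$, the residual
$$e_{il}=v_l-v_i-b_i(u_l-u_i)$$
satisfies one of the following:

- $|e_{il}|\ge\Delta$;
- $e_{il}=0$ and $|u_l-u_i|\ge T$.

The points $(u_i,v_i)$ are $\Delta/2$-separated, so a largest family exists. When $T=2$, the second alternative cannot occur.

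**Lemma 6.** For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, whenever $0<\Delta\le T\le2$, some $(\Delta,T)$-family has at least $c_\varepsilon T^{-1/2}\Delta^{-3/2+\varepsilon}$ members.

The case $J=1$ of the construction below is essentially that of Pohoata (2026), which combines the parabola construction of Hunter et al. (2026) with trace-zero algebraic integers. The additional step is to translate it while retaining the two alternatives above.

*Proof.* Fix a totally real number field $K\subset\mathbb R$ of degree $k\ge\max\{2,1/\varepsilon\}$, for example $\mathbb Q(\cos(2\pi/p))$ with $p$ a large prime. Its ring of integers $\mathcal O$, embedded by all $k$ conjugates, is a full lattice in $\mathbb R^k$. Let $M_0\ge1$ bound its covering radius in the maximum norm.

Put $C_K=2(14M_0^2)^k$. We may assume $T\ge C_K\Delta$. Otherwise we replace $T$ by $C_K\Delta$, at the cost of a constant factor, or use a single triple if $C_K\Delta>2$. Define $J$ and $M$ by
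$$J=\max\{1,\lfloor1/(7T)\rfloor\},\qquad(14M^2)^k=\frac1{J\Delta}.$$
Then $1/(14T)\le J\le2/T$ and $M\ge M_0$.

Let $\mathcal X$ be the set of $\alpha\in\mathcal O$ with all conjugates at most $M$ in absolute value. Let $\mathcal Z$ be the set of $\zeta\in\mathcal O$ with trace zero and all conjugates at most $M^2$ in absolute value. The trace-zero elements form a lattice of rank $k-1$, so
$$|\mathcal X|\ge cM^k,\qquad|\mathcal Z|\ge cM^{2k-2}.$$
By the choice of $M_0$, for $1\le i\le J$ there are $\xi_i,\upsilon_i\in\mathcal O$ with
$$|\xi_i-5Mi|\le M,\qquad|\upsilon_i-9M^2i|\le M,$$
whose other conjugates are at most $M$ in absolute value.

To each label $(\alpha,\zeta,i,l)\in\mathcal X\times\mathcal Z\times\{1,\dots,J\}^2$, assign the point and slope
$$(\alpha+\xi_i,\ \alpha^2+\zeta+\upsilon_l),\qquad2\alpha.$$
The points lie in $[0,7MJ]\times[0,14M^2J]$. The residual of the point labelled $(\alpha',\zeta',i',l')$ from the line labelled $(\alpha,\zeta,i,l)$ is
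$$E=(\alpha'-\alpha)^2+(\zeta'-\zeta)+(\upsilon_{l'}-\upsilon_l)-2\alpha(\xi_{i'}-\xi_i)\in\mathcal O.$$
Its other conjugates are at most $4M^2+2M^2+2M+4M^2\le12M^2$ in absolute value. If $E\ne0$, its norm is a nonzero integer, and hence
$$|E|\ge(12M^2)^{-(k-1)}.$$

Suppose that $E=0$ and $i=i'$. Then $|\upsilon_{l'}-\upsilon_l|\le6M^2$. Distinct indices would make this difference at least $9M^2-2M\ge7M^2$, so $l=l'$. Taking traces gives $\operatorname{Tr}\big((\alpha'-\alpha)^2\big)=0$. All conjugates are real, so $\alpha'=\alpha$, and then $\zeta'=\zeta$.

Distinct labels with $E=0$ therefore have $i\ne i'$. This forces $J\ge2$, and their abscissas differ by at least $5M-2M-2M=M$.

Now divide the two coordinates by $7MJ$ and $14M^2J$, respectively. The slopes become $\alpha/M\in[-1,1]$. Nonzero residuals are at least $(14M^2)^{-k}/J=\Delta$ in absolute value. Zero residuals occur only at horizontal distance at least $1/(7J)\ge T$. The number of triples is at least
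$$cJ^2M^{3k-2}\ge c'J^2(J\Delta)^{-3/2+1/k}\ge c''T^{-1/2}\Delta^{-3/2+\varepsilon}.$$
This proves the lemma. ∎

**Lemma 7.** Let $\gamma\in[1,2]$.

(a) For $0\le w\le1$, we have $0\le G_w\le w$, $|G_w'|\le1$ and $|G_w'(t)-G_w'(t')|\le2|t-t'|^{\gamma-1}$.

(b) Let $\Delta,\lambda\in(0,1]$, and let $(u_i,v_i,b_i)$ be a $(\Delta,2\Delta^{1/\gamma})$-family. The paths
$$\Gamma_i(t)=\big(u_i+t,\ \lambda v_i+\lambda b_it+G_{\lambda\Delta/2}(t)\big)$$
satisfy $\|\Gamma_i(t)-\Gamma_l(0)\|\ge\lambda\Delta/8$ for all $i\ne l$ and all real $t$.

*Proof.* We have $|\varphi'|\le1$ and $|\varphi''|\le2$. Hence $|\varphi'(s)-\varphi'(s')|\le2|s-s'|^{\gamma-1}$. Part (a) follows from $G_w'(t)=w^{1-1/\gamma}\varphi'(t/w^{1/\gamma})$.

For (b), put $t_*=u_l-u_i$. If $|t-t_*|\ge\Delta/8$, the first coordinates give the claim. Otherwise, the difference of the second coordinates, divided by $\lambda$, is
$$b_i(t-t_*)-e_{il}+\frac\Delta2\,\varphi\Big(\frac t{(\lambda\Delta/2)^{1/\gamma}}\Big).$$
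If $|e_{il}|\ge\Delta$, its absolute value is at least $\Delta-\Delta/2-\Delta/8$.

If $e_{il}=0$, then $|t|\ge2\Delta^{1/\gamma}-\Delta/8\ge\Delta^{1/\gamma}$. The value of $\varphi$ is then at least $1/2$, and the expression is at least $\Delta/4-\Delta/8$. ∎

**Lemma 8.** Let $h\in\mathcal H(q,\gamma)$, $x\in(0,1)$ and $D'>D(q,\gamma)$, and suppose Assumption 2 holds. Let $Z_1,\dots,Z_n$ be independent copies of $h(A,W)$, and let $V$ be an independent copy of $h(x,W)$. Then
$$P\Big(\min_i\|Z_i-V\|>s\Big)\le\frac{C}{ns^{D'}}\qquad(0<s\le1).$$

The subsampling step below follows the idea of Corollary 1.3 of Cohen, Pohoata and Zakharov (2024). We also have to account for speed, because slow paths are easier to separate but spend longer near each point that they visit.

*Proof.* Let $\mu$ be the law of $W$. Put $\delta=s/3$ and $T=\min\{x,1-x\}\,\delta^{1/\gamma}$. Write $z(w)=h(x,w)$ and $v(w)=\partial_ah(x,w)$, except that $v(w)=0$ when $\gamma=1$. In all cases $\|v(w)\|\le1$ and
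$$\|h(x+t,w)-z(w)-tv(w)\|\le\delta\qquad(|t|\le T).\tag{4}$$
Fix $\kappa>\kappa_q$ close enough to $\kappa_q$ that $d+1-(1-1/\gamma)(q-\kappa)\le D'$. Then $N_q(u)\le Cu^{-\kappa}$ for $u\in(0,1]$.

Divide the covariate values into the classes
$$\mathcal C_0=\{w:T\|v(w)\|\le\delta\},\qquad\mathcal C_k=\{w:2^{k-1}\delta<T\|v(w)\|\le2^k\delta\}\quad(k\ge1).$$
For $k\ge1$, a nonempty class has $2^k<2T/\delta$. Say that $w'$ *covers* $w$ if they belong to the same class and $\|z(w')+tv(w')-z(w)\|\le\delta$ for some $|t|\le T$.

*Step 1: packing.* We claim that a subset of $\mathcal C_k$ in which no element covers another has size at most
$$\Lambda_k=C\delta^{-d}\,2^{k(\kappa-q)}.$$
For $k=0$, the points $z(w)$ are $\delta$-separated, which suffices.

For $k\ge1$, cover $[0,1]^d$ by boxes of side $b=2^{k-2}\delta$ in the first $q$ coordinates and side $\delta$ in the others. At most $C2^{-kq}\delta^{-d}$ boxes are needed. Let $w\ne w'$ be elements of the subset with $z(w)$ and $z(w')$ in one box.

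Suppose that $z(w')+tv(w')$ is within $\delta/2$ of $z(w)$ in the first $q$ coordinates, for some real $t$. Then
$$|t|\,\|v(w')\|\le b+\delta/2\le2^{k-1}\delta<T\|v(w')\|.$$
So $|t|<T$ and $w'$ covers $w$, a contradiction. After projection to the first $q$ coordinates and rescaling by $1/b$, the box thus contains a point–line configuration of separation $2^{1-k}$. It has at most $C2^{k\kappa}$ members, which proves the claim.

*Step 2: subsampling.* Put $g(w)=\mu\{w':w'\text{ covers }w\}$. Draw $n'$ independent covariate values. By Step 1, at most $\Lambda_k$ draws lie in $\mathcal C_k$ and are covered by no other draw. Taking expectations,
$$n'\int_{\mathcal C_k}(1-g)^{n'-1}d\mu\le\Lambda_k.$$
For $u>0$ take $n'=\lceil1/(2u)\rceil$. On the set $\{g\le u\}$ the integrand is at least $1/2$, by Bernoulli's inequality. Hence $\mu(\mathcal C_k\cap\{g\le u\})\le4\Lambda_ku$. Integrating over the level sets gives
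$$\int_{\mathcal C_k}e^{-yg}\,d\mu\le\frac{4\Lambda_k}y\qquad(y>0).\tag{5}$$

*Step 3: occupation time.* Suppose $w'$ covers $w\in\mathcal C_k$ at time $t_0$. By (4), we have $\|h(x+t,w')-z(w)\|\le3\delta$ whenever $|t|\le T$ and $|t-t_0|\le2^{-k}T$. These times form an interval of length at least $2^{-k}T$. Overlap gives
$$P\big(\|Z_1-z(w)\|\le s\big)\ge\eta\,2^{-k}T\,g(w).$$
We now use (5), together with $\kappa-q+1>0$ and $T\ge c\delta$. Summing over the nonempty classes,
$$P\Big(\min_i\|Z_i-V\|>s\Big)\le\sum_k\frac{4\Lambda_k2^k}{n\eta T}\le\frac{C\delta^{-d}}{nT}\Big(\frac T\delta\Big)^{\kappa-q+1}\le\frac Cn\,\delta^{-(d+1)+(1-1/\gamma)(q-\kappa)}.$$
The choice of $\kappa$ completes the proof. ∎

**Lemma 9.** Suppose the first coordinate of $h(a,w)-h(x_1,w)$ equals $(a-x_1)/8$. Let $\mathcal W_0,\mathcal W_1,\dots$ be disjoint, nonempty, finite sets of covariate values, with $|\mathcal W_0|=1$. Suppose there are positive numbers $\delta_j=2^{-j+o(j)}$ such that
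$$\|h(a,w')-h(x_1,w)\|\ge\delta_j\quad\text{for all }w\in\mathcal W_j,\ \ w'\in\Big(\bigcup_l\mathcal W_l\Big)\setminus\{w\},\ \ a\in[0,1].\tag{6}$$
Let $\mu$ spread total mass $\rho_j\propto(j+1)^{-2}$ uniformly over $\mathcal W_j$.

(a) For large $n$, $R_n(h,\mu)\ge cn^{-\beta/(2\beta+1)}$.

(b) Suppose $\kappa>0$ and $|\mathcal W_j|\ge2^{\kappa j-o(j)}$ along an infinite set $\mathcal J$. Then, for every $\varepsilon\in(0,1)$ and all large $j\in\mathcal J$,
$$R_n(h,\mu)\ge2^{-j(\beta+\varepsilon)}\qquad\text{whenever }n\le2^{j(\kappa+1-\varepsilon)}.$$

Part (b) uses moment matching (Wu and Yang, 2016). The idea of matching moments against the reciprocal propensity score, with a known covariate law, is due to Zeng et al. (2024, Section 5.1).

*Proof.* Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=1$ and $\chi(z)=0$ for $\|z\|\ge1/2$. Write $z_w=h(x_1,w)$. We use the outcome models
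$$f(y,z)=f_0\{1+g(z)\sin y\}.$$
These satisfy Assumption 1 when the supremum norm and the $\beta$-Hölder constant of $g$ are small enough. Their regression function is $m=b_0g$, where $b_0=f_0\int y\sin y\,e^{-C_0y^2}dy>0$.

(a) Write $\mathcal W_0=\{w_0\}$ and $r=n^{-1/(2\beta+1)}$. Take uniform treatment and
$$g(z)=\pm c_0r^\beta\chi\big((z-z_{w_0})/r\big),$$
with $c_0$ small. For large $n$, the two laws differ only on $\{W=w_0,\ |A-x_1|<4r\}$. Their $n$-sample Kullback–Leibler divergence is at most $Cnr^{1+2\beta}=C$, and their effects differ by $2b_0c_0\rho_0r^\beta$. The two-point bound (Tsybakov, 2009, Theorem 2.2) proves the claim.

(b) *The submodel.* Write $\delta=\delta_j$ and $N=|\mathcal W_j|$. For $w\in\mathcal W_j$, introduce parameters $\omega_w\in\{-1,1\}$ and $\xi_w\in[0,1-\eta]$. Set
$$g(z)=c_0\delta^\beta\sum_{w\in\mathcal W_j}\omega_w\,\chi\big((z-z_w)/\delta\big).$$
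By (6), the bumps are disjoint. So $g$ is bounded by $c_0\delta^\beta$ and has Lipschitz constant at most $Cc_0\delta^{\beta-1}$. It is therefore admissible for small $c_0$.

Define the windows
$$U_1=\{a:|a-x_1|\le4\delta\},\qquad U_2=\{a:4\delta<|a-x_1|\le8\delta\}.$$
They have equal length. For large $j$, they lie in $[0,1]$ and exclude $x_0$. For $w\in\mathcal W_j$, let $\pi(a\mid w)$ equal $1+\xi_w$ on $U_1$, $1-\xi_w$ on $U_2$, and $1$ elsewhere. All other covariate values receive uniform treatment. Assumption 2 holds.

By (6), on the support of $\mu$ the function $g(h(a,w))$ vanishes unless $w\in\mathcal W_j$ and $a\in U_1$. In that case only the bump belonging to $w$ contributes. Consequently,
$$\tau=b_0c_0\delta^\beta\rho_j\cdot\frac1N\sum_{w\in\mathcal W_j}\omega_w.\tag{7}$$

*The priors.* Fix $L=\lceil4d/\varepsilon\rceil$, and put $\sigma=(1-\eta)/L$. For $0\le l\le L$ define
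$$\nu_l=(-1)^l\binom Ll\frac1{1+l\sigma}.$$
The $L$th finite difference annihilates polynomials of degree less than $L$. For every such polynomial $p$,
$$\sum_l\nu_l\,(1+l\sigma)\,p(l\sigma)=0.\tag{8}$$
On the other hand,
$$\sum_l\nu_l=\int_0^1(1-u^\sigma)^L\,du>0.$$
Under the prior $\Pi_\pm$, independently for each $w$, choose $l$ with probability proportional to $|\nu_l|$, and set $(\xi_w,\omega_w)=(l\sigma,\pm(-1)^l)$. Then $\mathbb E\omega_w=\pm m_L$, where $m_L=\sum_l\nu_l/\sum_l|\nu_l|>0$ does not depend on $j$.

*Indistinguishability.* Call an observation *active at $w\in\mathcal W_j$* if $W=w$ and $A\in U_1\cup U_2$. Under every parameter value, this has probability $p_0=16\delta\rho_j/N$.

Take likelihood ratios with respect to the law with $g=0$ and uniform treatment. Only active observations contribute. Suppose $k_1$ observations are active at $w$ with $A\in U_1$, and $k_2$ with $A\in U_2$. Since $\omega_w^2=1$, their joint contribution is
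$$(1+\xi_w)^{k_1}(1-\xi_w)^{k_2}(F_0+\omega_wF_1).$$
Here $F_0$ and $F_1$ depend only on the data, and $F_1=0$ if $k_1=0$. By (8), this expression has the same mean under $\Pi_+$ and $\Pi_-$ whenever $k_1+k_2\le L$.

The two mixture densities therefore agree unless some $w$ has more than $L$ active observations. Their total variation distance is at most $N(np_0)^{L+1}$. The points $z_w$ are $\delta$-separated, so $N\le2^{dj+o(j)}$. Also $np_0\le2^{-\varepsilon j+o(j)}$ for $j\in\mathcal J$. By the choice of $L$, the distance tends to zero, uniformly over the stated range of $n$.

*Conclusion.* Put $t_j=b_0c_0\delta^\beta\rho_jm_L/2$. Since $N\to\infty$, equation (7) and Chebyshev's inequality show that $\pm\tau\ge t_j$ with $\Pi_\pm$-probability $1-o(1)$.

For any estimator, the probability of $\widehat\tau<0$ under the first mixture and the probability of $\widehat\tau\ge0$ under the second sum to at least $1-o(1)$. One of the two Bayes risks is therefore at least $(1/2-o(1))\,t_j$. Since $t_j=2^{-j\beta+o(j)}$, this proves (b). ∎
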